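# Column Sampling in Interpretable Matrix Completion: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few entries per row suffice to select $k$ out of $p$ features in interpretable matrix completion. The matrix is $n\times m$ with entries in $[-1,1]$, the features are arbitrary, and the missing pattern is arbitrary and is revealed only by probing. Let $\epsilon\le 1/100$ be the additive accuracy, let $\Lambda=k+\log(1/\epsilon)$, and suppose that $m/\Lambda$ and $n\epsilon^2$ exceed an absolute constant. Consider algorithms that probe at most $f\le m/2$ positions per row. If $f$ is below a constant multiple of $\sqrt{m\Lambda}$, every such algorithm fails on some instance, however many rows it samples. For larger $f$, it needs $\exp(\Omega(m\Lambda/f))$ rows. We design ExtrapComplete, which succeeds with $\exp(O(m\Lambda/f))\log p$ rows whenever that many exist and $f$ exceeds a larger constant multiple of $\sqrt{m\Lambda}$. It rests on a positivity property of subsampled ridge regression that holds for every design matrix.

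**Key words:** Matrix Completion, Stochastic Cutting Planes, Lower Bounds, Polynomial Approximation

## 1. Introduction

Side information can explain a completed matrix as well as improve it. In the *interpretable matrix completion* problem of Bertsimas and Li (2018), we are given a matrix $A\in\mathbb R^{n\times m}$ observed on a set $\Omega$, a feature matrix $B\in\mathbb R^{m\times p}$, and a parameter $\gamma>0$. Writing $S_k^p$ for the binary $p$-vectors with $k$ ones, the task is

$$
\min_{s\in S_k^p}\ c(s),\qquad c(s)=\frac1{nm}\min_{U}\Big\{\sum_{(i,j)\in\Omega}\big((U\,\mathrm{Diag}(s)B^T)_{ij}-A_{ij}\big)^2+\frac1\gamma\|U\|_F^2\Big\}. \tag{1}
$$

Their algorithm, OptComplete, builds each cutting plane from $g$ random rows and $f$ random positions within each row. Their Theorem 3 bounds the resulting error by a quantity of order $g^{-1/2}$ that does not involve $f$, with no distributional assumption on the data. (We use the numbering of the arXiv version.) This suggests that a shortage of columns can always be made up with more rows.

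In this paper, we determine how far such an exchange is possible for any algorithm. Under the conditions in the abstract, it is impossible until $f$ is of order $\sqrt{m\Lambda}$. From there up to $f=m/2$, apart from a factor $\log p$ in $g$, the exchange rate is

$$
f\log g=\Theta\big(m\,(k+\log(1/\epsilon))\big).
$$

In particular, skipping half of each row costs a number of rows exponential in $k$ in the worst case.

We make three contributions:

1. We prove the lower bounds for all adaptive randomized algorithms. They imply that no estimator has an error bound that vanishes with $g$ for every $f$.
2. We show that the expected loss of a $k$-feature ridge regression on a subsample of rate $q$, divided by $q^{k+1}$, is a power series in $1-q$ with nonnegative coefficients. As a result, the full loss can be extrapolated from expected subsample losses, with weights that do not depend on the data.
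3. We use these weights to match the lower bounds, up to constants in the threshold and the exponent and a logarithmic factor in the number of supports.

Section 2 defines the sampling model and states the lower bound. Section 3 presents ExtrapComplete, its guarantees, and its use in a cutting-plane method. Section 4 concludes. The longer proofs are in the appendices.

### Literature

Problem (1) extends the sparse regression formulation of Bertsimas and Van Parys (2020). Bertsimas and Li (2022) analyze stochastic cutting planes in general, taking concentration of the sampled objective as an assumption. The bias caused by an inner sample is well known in nested simulation (Rainforth et al. 2016), and Hu et al. (2020) control it through Lipschitz and smoothness constants. Here those constants would depend on the conditioning of each row. Dereziński and Mahoney (2019) remove the bias of subsampled matrix inverses, using many subsamples of the same data, and their finite-sample bound depends on coherence. Our estimator reads each row once, and its guarantee depends on neither conditioning nor coherence.

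A cap on the entries read per example also appears in learning with limited attribute observation (Hazan and Koren 2012), where Bullins et al. (2016) proved limits on the attainable precision for some losses. Cao et al. (2023) recover a row space from two uniformly observed entries per row. In (1), the missing pattern is itself part of the objective, and this is what makes the problem harder.

The closest technical work concerns symmetric Boolean functions. Their approximate degree was determined by Paturi (1992), Buhrman et al. (1999) and de Wolf (2008). Bogdanov et al. (2019) and Huang and Viola (2022) obtained the trade-offs among degree, weight and indistinguishability. Our lower bound embeds such a function in (1). We derive the indistinguishability estimates that we need, but claim no novelty for them when $f/m$ is bounded away from one. The upper bounds in those papers do not apply here, since a least-squares loss depends on which entries are observed and on their values.

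Our upper bound adapts the counting idea of Clarkson and Shor (1989) to least squares. It also borrows extrapolation in the sampling rate from species estimation (Good and Toulmin 1956, Orlitsky et al. 2016), and the use of approximants with decaying error from Sherstov (2018).

## 2. The Limits of Column Sampling

In this section, we define the algorithms under study, state the lower bound, and discuss its scope.

### 2.1 The Sampling Model

Throughout, $|A_{ij}|\le1$, $p>k\ge1$ and $0<\epsilon\le1/100$. We write $[m]=\{1,\dots,m\}$, and $b^l$ is the $l$th column of $B$.

Let $s\in\mathbb R_+^p$ have at most $k$ nonzero entries. Form the $m\times k$ matrix with columns $\sqrt{s_l}\,b^l$ for $s_l>0$, padded with zero columns, and call its rows $v_1,\dots,v_m$. For $F\subseteq[m]$, define

$$
R_i(F)=\min_{u\in\mathbb R^k}\Big\{\sum_{j\in F:\,(i,j)\in\Omega}(A_{ij}-v_j^Tu)^2+\frac1\gamma\|u\|^2\Big\}.
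$$

Then $0\le R_i(F)\le R_i([m])\le m$. For binary $s$ we have $c(s)=\frac1{nm}\sum_iR_i([m])$, and we use this formula to define $c$ for the other $s$.

**Definition 1.** A *probe* of $(i,j)$ returns $A_{ij}$ if $(i,j)\in\Omega$, and "missing" otherwise. An *$(f,g)$-algorithm* knows the dimensions, $B$ and $\gamma$. It probes at most $g$ rows, and at most $f$ positions in each. It may be adaptive and randomized, and its computation is unrestricted. It is *$\epsilon$-accurate* if on every instance, with probability at least $2/3$, it returns $\hat s\in S_k^p$ with $c(\hat s)\le\min_{s\in S_k^p}c(s)+\epsilon$.

Our bounds are expressed through

$$
L=\log\frac1\epsilon,\qquad \Lambda=k+L,\qquad \Phi=L+\Lambda\,\frac{m-f}{f}.
$$

We always have $\Phi\le m\Lambda/f$, and $\Phi\ge m\Lambda/(2f)$ when $f\le m/2$.

### 2.2 The Lower Bound

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $m\ge C_0\Lambda$, $n\ge13/\epsilon^2$ and $1\le f\le(1-50\epsilon)m$.*

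*(a) If $f\le c_0\sqrt{m\Lambda}$, no $(f,g)$-algorithm is $\epsilon$-accurate, even with $g=n$.*

*(b) Every $\epsilon$-accurate $(f,g)$-algorithm has $g\ge c_0\exp(c_0\Phi)$.*

*Both statements hold for instances with $|B_{jl}|\le1$ and $\gamma=k(400k^3/\epsilon)^6$, where $B$ does not depend on $n$.*

The proof is given in Appendix A. In the hard instance, each row observes some columns of high leverage, and each of these uses up one degree of freedom. The $k$th feature therefore helps a row precisely when it observes $k-1$ such columns. The fraction of rows with this property is hard to estimate from partial rows.

### 2.3 Consequences and Scope

An estimate of $c$ with uniform error $\epsilon/2$ yields an $\epsilon$-optimal support. Hence part (a) rules out the $f$-independent bound in Theorem 3 of Bertsimas and Li (2018) for every estimator, even with constants depending on $m$, $B$ and $\gamma$. The gap in their proof is Proposition 3, which asserts that independent errors average to zero without requiring them to be centered. There is no conflict with their largest synthetic experiments. Those have $n\ge m$, $k\ge5$ and 5% of entries observed, and their sampling rule then gives $f=m$.

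Theorem 1 is a worst-case statement, and it charges for learning the missing pattern. If $\Omega$ were known, $R_i([m])$ would be a known quadratic form in the row, and two entries would give an unbiased estimate.

Storing each row as a list of its observed entries does not avoid the bound. After each test column of Appendix A, insert a column with zero features that is observed, with value zero, exactly when the test column is missing. Each list then has $m$ items, reading one item is equivalent to one probe, and $c$ is scaled by a factor of at least $1/2$.

## 3. ExtrapComplete: Extrapolation in the Sampling Rate

In this section, we show that the lower bound is attained by a fixed linear combination of subsampled losses.

### 3.1 Introduction of ExtrapComplete

Fix $s$ and a row, and drop the row index. Let $F_q$ contain each $j\in[m]$ independently with probability $q$, and set

$$
\rho(q)=\mathbb E\,R(F_q).
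$$

We want $\rho(1)$, but can afford only rates below $f/m$. Rescaling one subsampled loss corresponds to using $\rho(q)/q$. ExtrapComplete uses several rates, with the weights given by Theorem 3 below.

**Algorithm 1 (ExtrapComplete).**

1. Set $x=\min\{f/m,\ \Lambda/(\Lambda+L)\}$ and $q=x/(2-x)$. Take the rates $q_h\le q$ and weights $\beta_h$ of Theorem 3 with $\ell=\log(8/\epsilon)$.
2. Choose a set $G$ of $g$ rows uniformly without replacement.
3. For each $i\in G$, draw independent uniform marks $\xi_{i1},\dots,\xi_{im}\in[0,1]$, and let $F_{i,y}=\{j:\xi_{ij}\le y\}$.
4. If $|F_{i,q}|>f$, set $Y_i(s)=0$. Otherwise, probe $F_{i,q}$ and set $Y_i(s)=\frac1m\sum_h\beta_hR_i(F_{i,q_h})$.
5. Return a minimizer over $S_k^p$ of $\hat c(s)=\frac1g\sum_{i\in G}Y_i(s)$.

This is an $(f,g)$-algorithm. Its probes are nonadaptive and do not depend on $B$ or $\gamma$.

### 3.2 Main Theoretical Results

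We begin with the property that makes extrapolation possible.

**Theorem 2.** *Let $K=k+1$. For any row, any $v_1,\dots,v_m\in\mathbb R^k$ and any $\gamma>0$, there are numbers $Z_t\ge0$ with $Z_0=\rho(1)$ such that*

$$
\frac{\rho(1-y)}{(1-y)^K}=\sum_{t\ge0}Z_ty^t\le\frac{Z_0}{(1-y)^K},\qquad 0\le y<1. \tag{2}
$$

*Proof.* Let $a_j$ be the entries of the row, and replace $(v_j,a_j)$ by zero at missing positions. Let $G_F=I/\gamma+\sum_{j\in F}v_jv_j^T$. Let $G_F^+$ be the sum of the outer products of the $K$-vectors $(v_j,a_j)$ for $j\in F$ and $(e_l/\sqrt\gamma,0)$ for $l\in[k]$. The Schur complement formula gives

$$
R(F)=\det G_F^+/\det G_F .
$$

Expand the numerator by the Cauchy–Binet formula, and group the squared minors by the set $J$ of data vectors that they use. This gives

$$
\det G_F^+=\sum_{J\subseteq F,\ |J|\le K}w_J,
$$

where $w_J\ge0$ does not depend on $F$. For the denominator, the complex Gaussian integral gives

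$$
\frac1{\det G_F}=\frac1{\pi^k}\int_{\mathbb C^k}e^{-\|z\|^2/\gamma}\prod_{j\in F}\chi_j(z)\,dz,\qquad \chi_j(z)=e^{-|v_j^Tz|^2}\in(0,1].
$$

Multiplying the two expressions and averaging over $F=F_{1-y}$, we obtain

$$
\frac{\rho(1-y)}{(1-y)^K}=\sum_{|J|\le K}\frac{w_J}{\pi^k(1-y)^{K-|J|}}\int_{\mathbb C^k}e^{-\|z\|^2/\gamma}\prod_{j\in J}\chi_j\prod_{j\notin J}\big(\chi_j+y(1-\chi_j)\big)\,dz .
$$

Every factor is a power series in $y$ with nonnegative coefficients. Setting $y=0$ identifies $Z_0$, and the inequality follows from $R(F)\le R([m])$. $\square$

Positivity turns the trivial inequality in (2) into a bound on each coefficient $Z_t$. That bound involves only $Z_0$, $k$ and $t$, so one set of weights works for all data.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $k\ge1$, $\ell\ge1$ and $0<q<1$, there are explicit rates $q_1,\dots,q_d\in(0,q]$ and weights $\beta_1,\dots,\beta_d$, depending only on $(k,\ell,q)$, such that*

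$$
\Big|\sum_h\beta_h\rho(q_h)-\rho(1)\Big|\le e^{-\ell}\rho(1)
$$

*for every row, all features and every $\gamma>0$. Both $d$ and $\log\sum_h|\beta_h|$ are at most $C\big(\ell+(k+\ell)\frac{1-q}{q}\big)$.*

The proof is given in Appendix B. We can now state the guarantee for ExtrapComplete.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal S\subset\mathbb R_+^p$ be a finite set of at least two vectors, each with at most $k$ nonzero entries. Suppose that*

$$
C_1\sqrt{m\Lambda}\le f\le m,\qquad e^{C_1\Phi}\log|\mathcal S|\le g\le n .
$$

*Then, for every instance with $|A_{ij}|\le1$, with probability at least $2/3$ we have $|\hat c(s)-c(s)|\le\epsilon/2$ for all $s\in\mathcal S$. In particular, if these conditions hold for $\mathcal S=S_k^p$, then ExtrapComplete is $\epsilon$-accurate.*

The proof is given in Appendix C.

### 3.3 Sampling Size and Computational Complexity

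For $C_1\sqrt{m\Lambda}\le f\le(1-50\epsilon)m$, $m\ge C_0\Lambda$ and sufficiently large $n$, Theorems 1 and 4 place the least sufficient number of rows $g^*$ in the range

$$
c_0e^{c_0\Phi}\le g^*\le\Big\lceil e^{C_1\Phi}\log\tbinom pk\Big\rceil .
$$

Thus a budget of $g$ rows reduces the number of columns by a factor of at most $O(1+(\log g)/k)$.

Extrapolation adds little computation. The sets $F_{i,q_h}$ are nested, so after sorting the marks, recursive least squares computes all their losses in $O(fk^2)$ arithmetic operations. There are $O(\Phi)=O(f)$ weights, so one evaluation of $\hat c$ costs $O(gfk^2)$.

Step 5 can also be replaced by a cutting-plane method that uses one sample for all of its cuts. We do not claim that the sample sizes for this variant are optimal.

**Corollary 1.** *Let $\kappa=\max\{1,\gamma\max_l\|b^l\|^2\}$, $\epsilon'=(\epsilon/(10k\kappa))^2$ and $\zeta=\sqrt{\epsilon'}/\kappa$. Form $\hat c$ with $(k+1,\epsilon')$ in place of $(k,\epsilon)$. Assume the conditions of Theorem 4 for these parameters and $\mathcal S=\{s,\ s+\zeta e_l: s\in S_k^p,\ l\in[p]\}$. At each visited $s$, add the cut*

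$$
s'\mapsto\hat c(s)+\sum_l\frac{\hat c(s+\zeta e_l)-\hat c(s)}{\zeta}\,(s'_l-s_l),
$$

*and move to a minimizer over $S_k^p$ of the maximum of the cuts. With probability at least $2/3$, the first point visited twice is $\epsilon$-optimal.*

*Proof.* By Theorem 1 of Bertsimas and Li (2018), $c$ is the average of the convex functions $a_i^TH_i(s)^{-1}a_i/m$ on $\mathbb R_+^p$. Here $H_i(s)=I+\gamma\sum_ls_lb_i^l(b_i^l)^T$, and $a_i,b_i^l$ are the row and the feature with the missing positions set to zero. By the Sherman–Morrison formula, adding $\zeta e_l$ changes one such function by $-\zeta\alpha/(1+\zeta\alpha')$, where

$$
\alpha=\frac\gamma m(a_i^TH_i^{-1}b_i^l)^2\le\kappa,\qquad \alpha'=\gamma(b_i^l)^TH_i^{-1}b_i^l\le\kappa .
$$

On the event of Theorem 4, each slope is therefore within $\zeta\kappa^2+\epsilon'/\zeta=\epsilon/(5k)$ of the partial derivative of $c$. Since $\|s'-s\|_1\le2k$, every cut is at most $c+\epsilon'/2+2\epsilon/5$ on $S_k^p$. At a repeated point, the minimum of the maximum of the cuts is at least $c(s)-\epsilon'/2$. Hence $c(s)\le\min c+\epsilon'+2\epsilon/5\le\min c+\epsilon$. $\square$

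## 4. Conclusions

For bounded entries, arbitrary features and arbitrary missing patterns, we have determined how rows can be exchanged for columns in interpretable matrix completion. In the ranges of Theorems 1 and 4, order $\sqrt{m\Lambda}$ probes per row are necessary and sufficient, and the number of rows is $\exp(\Theta(\Phi))$ up to a factor $\log\binom pk$. A substantial saving in columns with fewer than exponentially many rows in $k$ therefore requires further assumptions or knowledge of the missing pattern.

## Appendix A. Proof of Theorem 1

Let $X(M,t,f)$ be the number of marked items in $f$ draws without replacement from $M$ items, $t$ of which are marked. We first reduce the theorem to a statement about these variables.

**Lemma 1.** *Let $m=M+2b$ with integers $b\ge1$ and $M\ge k$, and let $n\ge13/\epsilon^2$. Let $P_+,P_-$ be distributions on $\{0,\dots,M\}$ with*

$$
P_+(k-1)=\omega,\qquad P_-(k-1)=0,\qquad \omega b\ge6\epsilon m .
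$$

*Let $\eta$ be the total variation distance between the laws of $X(M,t,\min\{f,M\})$ for $t\sim P_+$ and for $t\sim P_-$. Then every $\epsilon$-accurate $(f,g)$-algorithm satisfies $g\eta\ge1/4$.*

*Proof.* **The instance.** Put

$$
\sigma=\frac{\epsilon}{400k^3},\qquad \lambda^2=\frac{\sigma^3}{bk},\qquad \gamma=\frac k{\sigma^6}.
$$

Given vectors $v_0,\dots,v_M\in[-1,1]^k$, use the following columns. Features $k+2,\dots,p$ are zero.

| Columns | Features $1,\dots,k$ | Feature $k+1$ | Value in $A$ | Observed |
|---|---|---|---|---|
| test column $j\in[M]$ | $v_j$ | $0$ | $0$ | if $j\in T$ |
| $b$ anchor columns | $\lambda v_0$ | $0$ | $1$ | always |
| $b$ rival columns | $0$ | $1$ | $\sqrt{\omega/2}$ | always |

Under hypothesis $\pm$, each row independently draws $t\sim P_\pm$ and then a uniform $t$-subset $T\subseteq[M]$.

**The loss of one row.** For $I\subseteq[k]$, define

$$
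\Gamma_I(T)=\min_{\operatorname{supp}u\subseteq I}\Big\{(1-\lambda v_0^Tu)^2+\frac1b\sum_{j\in T}(v_j^Tu)^2+\frac{\|u\|^2}{b\gamma}\Big\}\in[0,1].
$$

Draw the $v_j$ independently and uniformly from $[-1,1]^k$. We claim that for fixed $I$ and $T$,

$$
\mathbb E_v\big|\Gamma_I(T)-\mathbf 1\{|T|\ge|I|\}\big|\le2k^2\sigma. \tag{A1}
$$

This is trivial for $I=\emptyset$, so let $d=|I|\ge1$.

A $d\times d$ matrix with independent uniform entries in $[-1,1]$ has least singular value below $\sigma$ with probability at most $d^2\sigma$. Indeed, on that event some row is within $\sigma\sqrt d$ of the span of the others. A unit normal to that span has a coordinate of size at least $d^{-1/2}$, so its inner product with the row has density at most $\sqrt d/2$. A union bound over the rows gives the estimate. In each of the two cases below, we exclude this event for one matrix, restricted to the coordinates in $I$.

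If $|T|\ge d$, use any $d$ vectors indexed by $T$. With $z=\lambda v_0^Tu$, we have

$$
\frac1b\sum_{j\in T}(v_j^Tu)^2\ge\frac{\sigma^2\|u\|^2}{b}\ge\frac{z^2}{\sigma}.
$$

Thus $\Gamma_I(T)\ge\min_z\{(1-z)^2+z^2/\sigma\}\ge1-\sigma$.

If $|T|<d$, extend $T\cup\{0\}$ to $d$ indices. Solve $\lambda v_0^Tu=1$ together with $v_j^Tu=0$ for the other indices. Then $\|u\|\le1/(\lambda\sigma)$, so $\Gamma_I(T)\le1/(b\gamma\lambda^2\sigma^2)=\sigma$. This proves (A1).

Let $\mathrm{err}(T)$ be the sum of the absolute errors in (A1) over the $k+1$ sets $I$ with $|I|\ge k-1$. By averaging, we can fix the $v_j$ so that

$$
\mathbb E_+\,\mathrm{err}(T)+\mathbb E_-\,\mathrm{err}(T)\le8k^3\sigma=\epsilon/50 .
$$

This fixes one matrix $B$ for both hypotheses and all $n$.

**The optimal support.** By the inequalities of Markov and Chebyshev, under either hypothesis the following both hold with probability at least $1-\frac1{50}-\frac1{52}>\frac{23}{24}$:

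- The average of $\mathrm{err}(T)$ over the rows is at most $\epsilon$.
- The fraction of rows with $|T|=k-1$ is within $\epsilon$ of $P_\pm(k-1)$.

Identify supports with sets, and let $S_0=[k]$ and $S_l=[k+1]\setminus\{l\}$ for $l\in[k]$. Then

$$
c(S_l)-c(S_0)=\frac bm\Big[\frac1n\sum_i\big(\Gamma_{[k]\setminus\{l\}}(T_i)-\Gamma_{[k]}(T_i)\big)-\frac\omega2+\frac{\omega}{2(1+\gamma b)}\Big].
$$

On the event above, the bracket is within $3\epsilon$ of $\pm\omega/2$. Since $b/m\le1/2$ and $\omega b/(2m)\ge3\epsilon$, the difference exceeds $\epsilon$ under $+$ and is below $-\epsilon$ under $-$.

The nonzero features of any support other than $S_0$ lie in some $S_l$, so its cost is at least $c(S_l)$. An accurate algorithm thus returns $S_0$ with probability at least $\frac23-\frac1{24}$ under $+$, and at most $\frac13+\frac1{24}$ under $-$. These bounds differ by $1/4$.

**The information in the probes.** Only new probes of test columns are informative. After any history, the unprobed test columns of a row are exchangeable, and the untouched rows are independent and identically distributed. We can therefore generate the answers in advance, as $g$ independent sequences of $\min\{f,M\}$ draws without replacement, each with its own $t\sim P_\pm$. The $h$th new test probe in the $i$th row touched receives the $h$th term of the $i$th sequence.

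Given its sum, a sequence has the same law under both hypotheses. Hence the laws of the algorithm's output are within $g\eta$ in total variation, and $g\eta\ge1/4$. $\square$

To choose $P_\pm$, we use the following known result. It is the theorem of Paturi (1992) combined with Theorem 1 of de Wolf (2008), applied to the indicator of one Hamming weight.

**Proposition 1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\theta\ge0$ and $N\ge2\theta+2$ be integers, and let $2^{-N}\le\xi\le1/3$. Every real polynomial within $\xi$ of $\mathbf 1\{x=\theta\}$ on $\{0,\dots,N\}$ has degree greater than $c_1\sqrt{N(\theta+\log(1/\xi))}$.*

Let $0\le D\le c_1\sqrt{N(\theta+\log(1/\xi))}$. By linear programming duality, there is a function $\psi$ on $\{0,\dots,N\}$ that is orthogonal to all polynomials of degree at most $D$ and has $\sum_x|\psi(x)|=1$ and $\psi(\theta)>\xi$. Suppose that $t_0=k-1-\theta\ge0$, $t_0+N\le M$ and $f\le M$. Define the distributions

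$$
P_\pm(t_0+x)=2\max\{\pm\psi(x),0\}.
$$

Then $\omega>2\xi$ and $P_-(k-1)=0$.

For some $\varphi:\mathbb Z\to[-1,1]$, we have $\eta=\sum_x\psi(x)H(t_0+x)$, where $H(t)=\mathbb E\,\varphi(X(M,t,f))$. Let $\Delta$ be the forward difference. Newton's formula $H(t_0+x)=\sum_j\binom xj\Delta^jH(t_0)$ and the orthogonality of $\psi$ give

$$
\eta\le\sum_{D<j\le N}\binom Nj|\Delta^jH(t_0)|. \tag{A2}
$$

Marking one more item changes the count only if that item is drawn. Thus $\Delta H(t)=\frac fM\,\mathbb E\,\Delta\varphi(X(M-1,t,f-1))$. Iterating,

$$
\Delta^jH(t_0)=\frac{\binom fj}{\binom Mj}\,\mathbb E\,\Delta^j\varphi\big(X(M-j,t_0,f-j)\big), \tag{A3}
$$

and this is zero for $j>f$. In particular, $|\Delta^jH(t_0)|\le(2f/M)^j$.

We now apply Lemma 1 three times. The constant $C_0$ is chosen last.

**Step 1: all $f$.** Take $b=\lfloor m/4\rfloor\ge m/5$, so that $M\ge m/2$. Let $P_-$ be the point mass at $k$, and obtain $P_+$ by moving mass $30\epsilon$ to $k-1$. Then $\eta\le30\epsilon$, so

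$$
g\ge e^L/120. \tag{A4}
$$

**Step 2: small $f$.** Keep the same $b$, and take $\theta=k-1$ and $\xi=15\epsilon$. Then $\omega b\ge6\epsilon m$. Since $L\ge\log100$, we have $\theta+\log(1/\xi)\ge\Lambda/4$. With $c_2=c_1/2$, we may therefore take $D=c_2\sqrt{N\Lambda}$ for any integer $N\in[2\Lambda,M]$.

If $f\le c_2\sqrt{M\Lambda}$, choose $N=M$. Every term in (A2) vanishes, so $\eta=0$ and no algorithm is accurate. This proves part (a), and part (b) is vacuous in this range.

Next let $c_2\sqrt{M\Lambda}<f\le c_3m$, where $c_3=c_2/50$. Choose

$$
N=\Big\lfloor\Lambda\Big(\frac{c_2M}{12f}\Big)^2\Big\rfloor .
$$

The quantity inside the floor lies between $4\Lambda$ and $M$, so this choice is allowed. For $j>D$, the $j$th term of (A2) is at most $\big(2efN/(MD)\big)^j\le2^{-j}$. Hence $\eta\le2^{1-D}$, and

$$
g\ge2^D/8,\qquad D\ge\frac{c_2^2\,m\Lambda}{34f}.
$$

The geometric mean of this bound and (A4) proves part (b) for $f\le c_3m$.

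**Step 3: large $f$.** Let $f>c_3m$ and $\delta=1-f/m\ge50\epsilon$. Then $\Phi\le(2L+k\delta)/c_3$. Let $c_4\le1/20$ be a small absolute constant, fixed below. If $c_4k\delta<1$, then (A4) suffices. Otherwise, take

$$
b=\lfloor\delta m/4\rfloor\ge\delta m/5,\qquad \theta=\lfloor c_4k\delta\rfloor-1,\qquad N=2\theta+2,\qquad \xi=1/3,\qquad D=c_1N/2 .
$$

These choices give $\omega b\ge6\epsilon m$, $M-f\ge\delta m/2$, $k/2\le t_0\le k$ and $c_4k\delta\le N\le2c_4k\delta$.

Fix $j\le N$. For large $C_0$, we have $f-j\ge c_3m/2$ and $t_0\le(M-j)/2$. The hypergeometric variable in (A3) then has variance

$$
t_0\cdot\frac{f-j}{M-j}\cdot\frac{M-f}{M-j}\cdot\frac{M-j-t_0}{M-j-1}\ \ge\ \frac{c_3k\delta}{16}\ \ge\ 2N\upsilon,\qquad \upsilon=\frac{c_3}{64c_4}.
$$

We take $c_4$ small enough that $\upsilon\ge4$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). We can thus form $j$ disjoint groups of summands, each with variance in $[\upsilon,2\upsilon]$.

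The sum $W$ of one group is unimodal, and $|\mathbb Ee^{izW}|\le\exp(-2\upsilon\sin^2(z/2))$. Fourier inversion gives $\max_x\mathbb P(W=x)\le\upsilon^{-1/2}$, and so

$$
\sum_x|\mathbb P(W=x)-\mathbb P(W=x-1)|\le2\upsilon^{-1/2}.
$$

The operator $\varphi\mapsto\mathbb E\,\Delta\varphi(\cdot+W)$ therefore has norm at most $2\upsilon^{-1/2}$ on bounded functions. Assigning one difference to each group in (A3) yields $|\Delta^jH(t_0)|\le(2\upsilon^{-1/2})^j$. By (A2),

$$
\eta\le2^N(2\upsilon^{-1/2})^{c_1N/2}\le2^{-N}
$$

once $c_4$ is small enough. Hence $g\ge2^{c_4k\delta}/4$. The geometric mean of this bound and (A4) completes the proof. $\square$

## Appendix B. Proof of Theorem 3

We choose nodes $y_h\in[1-q,1)$ and coefficients $\nu_h$, and set

$$
q_h=1-y_h,\qquad \beta_h=\nu_hq_h^{-K},\qquad \mu_t=\sum_h\nu_hy_h^t .
$$

By Theorem 2, $\sum_h\beta_h\rho(q_h)=\sum_tZ_t\mu_t$. In both cases below, $\mu_0=1$ and $\mu_1=\dots=\mu_r=0$. The error is then at most $\sum_{t>r}Z_t|\mu_t|$.

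**Case 1: $\delta=1-q\le1/96$.** Let $r=\lceil\ell+96K\delta\rceil$ and $y_h=\delta(1+h/r)$ for $0\le h\le r$. Let $\nu_h=\prod_{j\ne h}\frac{r+j}{j-h}$ be the Lagrange weights for evaluation at zero. These give the stated moments. Moreover, $|\nu_h|\le\binom{2r}r\binom rh$, so $\sum_h|\nu_h|\le8^r$.

For $t>r$, we obtain $|\mu_t|\le8^r(2\delta)^t\le3^{-r}(48\delta)^t$. Applying (2) at $y=48\delta\le1/2$ bounds the error by

$$
3^{-r}(1-48\delta)^{-K}Z_0\le e^{-r+96K\delta}Z_0\le e^{-\ell}Z_0 .
$$

There are $r+1$ nodes, and $\sum_h|\beta_h|\le8^re^{4K\delta}$, as required.

**Case 2: $q<95/96$.** Let

$$
r=K+2+\lceil\ell\rceil,\qquad N=\lceil32/q\rceil,\qquad \tau=\frac{16}{rN^2},\qquad x_t=1-e^{-\tau t}.
$$

Since $\tau r\le1$, we have $x_j\ge\tau j/2$ for $j\le r$, and hence

$$
\prod_{j=1}^r\frac1{x_j}\le\Big(\frac{2e}{\tau r}\Big)^r. \tag{A5}
$$

With $T_N$ the Chebyshev polynomial, define

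$$
Q(w)=\frac{1-T_N(2w-1)}{2N^2(1-w)} .
$$

This is a polynomial of degree $N-1$. It satisfies $Q(1)=1$, and $0\le Q(w)\le1/(N^2(1-w))$ on $[0,1)$. Define $\nu_h$ by

$$
P(w)=w^r\,Q(w)^{2r}\prod_{j=1}^r\Big(1-\frac{1-w}{x_j}\Big)=\sum_{h=r}^{2rN}\nu_hw^h,
$$

and let $y_h=e^{-\tau h}$. The rates $q_h=x_h$ satisfy $8/N^2\le q_h\le32/N\le q$. Also $\mu_t=P(e^{-\tau t})$, which gives the stated moments.

For $t>r$, we use $|1-x_t/x_j|\le x_t/x_j$, then (A5), and then $e^{-\tau t}/x_t\le1/(\tau t)$, to get

$$
|\mu_t|\le\Big(\frac{e^{-\tau t}}{N^4x_t^2}\cdot\frac{2e\,x_t}{\tau r}\Big)^r\le\Big(\frac{2e}{\tau^2rN^4t}\Big)^r=\Big(\frac{er}{128\,t}\Big)^r .
$$

Now apply (2) at $y=t/(t+r)$. Since all its coefficients are nonnegative and $K\le r-2$,

$$
Z_t\le Z_0\Big(1+\frac rt\Big)^t\Big(1+\frac tr\Big)^K\le Z_0\Big(\frac{2et}{r}\Big)^r\Big(\frac rt\Big)^2 .
$$

The error is therefore at most

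$$
Z_0\Big(\frac{e^2}{64}\Big)^r\sum_{t>r}\frac{r^2}{t^2}\le Z_0\,r\Big(\frac{e^2}{64}\Big)^r\le e^{-r}Z_0\le e^{-\ell}Z_0 .
$$

It remains to bound the weights. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients in $w$. This norm is submultiplicative. The Chebyshev recurrence gives $\|T_N(2w-1)\|_1\le7^N$. Division by $1-w$ replaces coefficients by partial sums, so $\|Q\|_1\le N(1+7^N)/(2N^2)\le7^N$. The $j$th linear factor of $P$ has norm at most $2/x_j$, so by (A5) the product of these factors has norm at most $N^{2r}$. Thus

$$
\sum_h|\beta_h|\le N^{2K}\cdot N^{2r}\cdot7^{2rN}=e^{O(rN)} .
$$

There are at most $2rN$ nodes. Finally, $rN=O((k+\ell)/q)$ and $1/q\le96(1-q)/q$. $\square$

## Appendix C. Proof of Theorem 4

Take $x$ and $q$ from Algorithm 1, and put

$$
\Phi'=\Lambda\,\frac{1-x}{x}=\max\Big\{L,\ \Lambda\,\frac{m-f}f\Big\}\le\Phi .
$$

We have $\frac{1-q}{q}=2\,\frac{1-x}{x}$ and $\ell=\log(8/\epsilon)\le2L$. Theorem 3 then gives $\sum_h|\beta_h|\le\bar\beta$, where $\bar\beta=e^{6C\Phi'}$. In particular, $|Y_i(s)|\le\bar\beta$, with or without the truncation in Step 4.

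We first bound the probability of truncation. Let $z=m(x-q)=mx(1-x)/(2-x)$. The binomial variable $|F_{i,q}|$ has mean $mq$ and variance $2z/(2-x)\le2z$. Since $f\ge mx$, Bernstein's inequality gives

$$
\mathbb P(|F_{i,q}|>f)\le e^{-z/5}.
$$

Because $x\ge f/(2m)$, we also have

$$
z\ge\frac{mx^2}{2\Lambda}\,\Phi'\ge\frac{f^2}{8m\Lambda}\,\Phi'\ge\frac{C_1^2}{8}\,\Phi' .
$$

For large $C_1$, truncation therefore changes $\mathbb EY_i(s)$ by at most $\bar\beta e^{-z/5}\le e^{-2L}\le\epsilon/8$. Together with Theorem 3, this gives

$$
\Big|\mathbb EY_i(s)-\frac{R_i([m])}m\Big|\le\frac\epsilon4 .
$$

For the analysis, draw marks for all $n$ rows. Apply Hoeffding's inequality to the average of the $n$ independent variables $Y_i(s)$. Then, conditionally on the marks, apply its version for sampling without replacement to the choice of $G$ (Hoeffding 1963). Allowing a deviation of $\epsilon/8$ each time, we obtain

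$$
\mathbb P\big(|\hat c(s)-c(s)|>\epsilon/2\big)\le4\exp\Big(-\frac{g\epsilon^2}{128\,\bar\beta^2}\Big).
$$

A union bound over $\mathcal S$ shows that $g\ge128\,\bar\beta^2\epsilon^{-2}\log(12|\mathcal S|)$ suffices. For large $C_1$, this quantity is at most $e^{C_1\Phi}\log|\mathcal S|$. $\square$
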